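# Vanishing Smoothing Limits of Distance Kernel MMD Flows: Consistency for Atomless Targets and Failure for Empirical Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed distance kernels replace the kernel $-\|x-y\|$ in maximum mean discrepancies (MMDs) in order to obtain well-posed Wasserstein gradient flows. We ask whether these flows approach a gradient flow of the original MMD when the smoothing vanishes. If the initial and target measures have no atoms, we prove that every limit is such a gradient flow, without any density assumption. For empirical targets this fails in every dimension $d\ge2$. For every bounded initial density there are open sets of point clouds for which no limit is a gradient flow: a target point captures mass and later emits it as a travelling Dirac measure. We compute the lifetime of this Dirac measure and find that it depends on the shape of the smoothing filter. In particular, linear and cubic $B$-spline filters have different limits for the same smooth initial density. A second failure mechanism persists under discretization and small numerical errors.

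## 1 Introduction

The MMD of the negative distance kernel, also called energy distance, can be evaluated quickly by slicing, and its particle flows are used for generative modeling [10]. On the real line the functional is geodesically convex and its Wasserstein gradient flow is well understood [6]. For $d\ge 2$ it is not $\lambda$-convex for any $\lambda$ [9]. Rosenzweig, Slepčev and Wang [13] proved global well-posedness when both measures have densities in $L^p$ with $p>d/(d-1)$. Chizat, Colombo, Colombo and Fernández-Real [3] treated the critical Lorentz space on the torus; see [7] for related work. The results of [3, 13] do not cover targets on lower-dimensional sets or finite data sets.

Rux, Quellmalz and Steidl [14] smoothed the kernel at a scale $\varepsilon$ while keeping its slicing structure, so that the classical theory [1, 2] applies to all measures. In their experiments, the flows for small $\varepsilon$ resemble those of the negative distance kernel, and the filter hardly matters. Since the smoothed functionals converge uniformly, one expects their flows to converge to a gradient flow of the energy distance. Convergence results of this type are known in other settings [4, 15].

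In this paper, we show that the answer depends on atoms.

- For atomless initial and target measures, every limit is a Wasserstein gradient flow of the energy distance (Theorem 3.3).
- For $d\ge2$ and every bounded initial density, there are empirical targets for which no limit is a gradient flow. For a Gaussian initial measure, such targets are weakly dense (Theorem 5.1).
- The limit depends on the filter through an explicit constant, which differs for the two kernels used in [14] (Theorem 5.2).
- For these two kernels, a failure also occurs for particle discretizations, Euler steps and inexact velocities (Theorem 5.5).

The failure comes from the exponential attraction of a smoothed target point, which appears in [14, Prop. 7.5] as an advantage. It compresses the captured mass to size $\mathrm e^{-c/\varepsilon}$, and self-repulsion needs a time independent of $\varepsilon$ to undo this. The effect is a delayed loss of stability, as known from slow–fast systems [11]. Dependence on the regularization is also known for the Keller–Segel model after blow-up [5]. There the particles attract each other, whereas here they repel.

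Section 2 fixes the notation, and Section 3 treats atomless targets. Section 4 describes the flow near a light target atom. From this we derive the negative results in Section 5. The proofs are collected in Appendix A.

## 2 Preliminaries

Let $S(x):=x/\|x\|$ for $x\neq0$ and $S(0):=0$. Initial measures $\mu$ and targets $\nu$ always belong to $\mathcal P_2(\mathbb R^d)$. We consider
$$G(\gamma):=-\frac12\iint\|x-y\|\,\mathrm d(\gamma-\nu)(x)\,\mathrm d(\gamma-\nu)(y).$$
As in [1, 14], the subdifferential $\partial G(\gamma)$ is the set of $p\in L^2(\gamma;\mathbb R^d)$ with
$$G(\tilde\gamma)-G(\gamma)\ge\inf_{\pi\in\Pi_{\rm opt}(\gamma,\tilde\gamma)}\int\langle p(x),y-x\rangle\,\mathrm d\pi+o\big(W_2(\gamma,\tilde\gamma)\big).$$
A locally absolutely continuous curve $\gamma_t$ is a *Wasserstein gradient flow* of $G$ if the minimal velocity field in $\partial_t\gamma_t+\nabla\cdot(v_t\gamma_t)=0$ satisfies $-v_t\in\partial G(\gamma_t)$ for a.e. $t$. A velocity field is minimal if it lies in the $L^2(\gamma_t)$-closure of the gradients of test functions [1, Sect. 8.4].

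We call an even function $F\in\mathcal C^2(\mathbb R)$ a *profile* if $0<F''(s)\le C/(1+|s|)$ and $F'(s)\to1$ as $s\to\infty$. Set
$$\psi(x):=F(\|x\|),\qquad \psi_\varepsilon(x):=\varepsilon\,\psi(x/\varepsilon),\qquad q:=(F')^{-1}\colon[0,1)\to[0,\infty).$$
At $\|x\|=s$, the Hessian of $\psi$ has the radial eigenvalue $F''(s)$ and the tangential eigenvalue $F'(s)/s$. Hence there are $c,\Lambda>0$ with
$$\|\nabla\psi_\varepsilon\|\le1,\qquad 0\prec\nabla^2\psi_\varepsilon(x)\preceq\frac{\Lambda}{\varepsilon+\|x\|}\,I,\qquad \frac{F'(s)}{s}\ge\frac{c}{1+s}\quad(s>0).\tag{1}$$

**Example 2.1.** Up to a constant factor, the kernels of [14] with filter $u(\cdot/\varepsilon)/\varepsilon$ are $-\psi_\varepsilon(x-y)$, where
$$F''(s)=\text{const}\cdot\int_0^1t^2u(ts)(1-t^2)^{(k-3)/2}\,\mathrm dt,\qquad k\ge2.$$
Here $u\ge0$ is continuous and compactly supported with $u(0)>0$, so $F$ is a profile. The planar experiments in [14] use $k=3$ and the $B$-splines $u=M_2$ and $u=M_4$. By [14, Ex. 4.8], their profiles satisfy
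$$F_2''(s)=\begin{cases}\frac43-s,&0\le s\le1,\\ \frac13s^{-3},&s\ge1,\end{cases}\qquad 45F_4''(s)=\begin{cases}15s^3-36s^2+40,&0\le s\le1,\\-5s^3+36s^2-90s+80-2s^{-3},&1\le s\le2,\\30s^{-3},&s\ge2.\end{cases}$$
Another common profile is $F_{\rm mq}(s):=\sqrt{1+s^2}$. All three are *unimodal*, by which we mean that $F''$ is strictly decreasing on $[0,\infty)$.

The MMD gradient flow for the kernel $-\psi_\varepsilon(x-y)$ is $\gamma^\varepsilon_t=(X_t)_\#\mu$, where
$$\dot X_t(y)=v_t^\varepsilon(X_t(y)),\qquad X_0(y)=y,\qquad v_t^\varepsilon:=\nabla\psi_\varepsilon*(\gamma_t^\varepsilon-\nu).\tag{2}$$
By (1), this system has a unique solution, and the maps $X_t$ are $\mathcal C^1$-diffeomorphisms.

Since $\|v^\varepsilon_t\|\le2$, the Arzelà–Ascoli theorem shows that every sequence $\varepsilon_n\to0$ has a subsequence along which $\gamma^{\varepsilon_n}$ converges in $W_2$, locally uniformly in time. We call the resulting curves *smoothing limits*. The same compactness holds if $\mu$ and $\nu$ are replaced by $W_2$-convergent sequences.

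Dirac measures explode under steepest descent of $G$ [9]. We need the following quantitative form of this observation.

**Lemma 2.2.** *Let $p\in\partial G(\gamma)$, $m:=\gamma(\{x\})>0$ and $w:=\nu(\{x\})$. Then*
$$\|S*(\gamma-\nu)(x)+p(x)\|\le w-m .$$

An atom of $\gamma$ that is not an atom of $\nu$ is called *free*. By the lemma, $\partial G(\gamma)=\emptyset$ whenever $\gamma$ has a free atom. Moreover, along a gradient flow, a mass $m$ resting on a target atom of weight $w$ withstands at most the force $w-m$.

## 3 Atomless Targets

To pass to the limit in (2), we must exclude concentration at all scales, both above and below $\varepsilon$. We use that the longest side of a triangle is stretched by the opposite vertex.

**Lemma 3.1.** *If $r:=\|x-x'\|\ge\max\{\|x-z\|,\|x'-z\|\}$, then*
$$\langle x-x',\nabla\psi_\varepsilon(x-z)-\nabla\psi_\varepsilon(x'-z)\rangle\ge\frac{c\,r^2}{\varepsilon+r}.$$

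Consequently, the quantity $r+\varepsilon\log r$ grows at a rate that does not depend on the scale. Two-particle moments and three-point inequalities were combined for the Keller–Segel equation in [8].

**Proposition 3.2.** *Let $\varepsilon_n\to0$, and let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $W_2$. Assume that*

*i) $(\mu_n\otimes\mu_n)\{\|x-x'\|\le \mathrm e^{-a/\varepsilon_n}\}\to0$ for every $a>0$,*

*ii) $\varepsilon_n\|\nabla^2\psi_{\varepsilon_n}*\nu_n\|_\infty\to0$.*

*If $\gamma$ is a limit of the flows (2) with data $(\varepsilon_n,\mu_n,\nu_n)$, then $\gamma_t$ has no free atoms for a.e. $t$.*

**Theorem 3.3.** *Let $d\ge1$, let $F$ be a profile, and let $\mu,\nu$ be atomless. Then every smoothing limit $\gamma$ is a Wasserstein gradient flow of $G$ with velocity $v_t=S*(\gamma_t-\nu)$, and*
$$G(\gamma_t)+\int_0^t\|v_s\|_{L^2(\gamma_s)}^2\,\mathrm ds=G(\mu),\qquad t\ge0.$$
*For arbitrary $\mu$, the same holds if (2) is started in the convolution of $\mu$ with the uniform distribution on $B(0,\varepsilon)$. In particular, a gradient flow exists for every initial measure and every atomless target.*

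## 4 Capture and Release at a Target Atom

From now on $d\ge2$. We place a light target atom at a point where the velocity vanishes at time zero and then grows linearly.

Let $\mu$ have a bounded density, let $\nu_0$ be finitely supported, and set $v_0:=S*(\mu-\nu_0)$. We call $(y_0,\nu_0)$ *admissible* if

- $y_0\notin\operatorname{supp}\nu_0$, and $\{y_0\}\cup\operatorname{supp}\nu_0$ is not contained in a line,
- $v_0(y_0)=0$ and $b:=-\int\nabla S(y-y_0)\,v_0(y)\,\mathrm d\mu(y)\neq0$.

The integral exists because $\|\nabla S(y)\|=1/\|y\|$.

**Lemma 4.1.** *For every $y_0$ there is an admissible pair $(y_0,\nu_0)$. The measures $\nu_0$ occurring in admissible pairs are weakly dense in $\mathcal P(\mathbb R^d)$.*

Fix an admissible pair, translate so that $y_0=0$, and put $e:=b/\|b\|$. For $\theta\in[0,\frac12]$ and a sequence $w\to0$, consider the probability measures
$$\mu_w:=(1-\theta w)\mu+\theta w\,\beta,\qquad \nu_w:=w\,\delta_{y_w}+\tilde\nu_w .\tag{3}$$
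Here $\beta$ is a smooth probability density supported in $B(0,w^3)$, and $y_w=o(w^2)$. The measures $\tilde\nu_w$ vanish on a fixed neighborhood of $0$, converge weakly to $\nu_0$, and satisfy
$$S*\big((1-\theta w)\mu-\tilde\nu_w\big)(0)=o(w).\tag{4}$$

Such measures exist. Indeed, if $\nu_0=\sum_j a_j\delta_{z_j}$, then the derivative of $(z_j)_j\mapsto\sum_j a_jS(-z_j)$ has the range $\sum_j z_j^\perp=\mathbb R^d$. For any weights $a_j'\to a_j$ with sum $1-w$, the implicit function theorem gives points $z_j'\to z_j$ such that the left side of (4) vanishes for
$$\tilde\nu_w=\sum\nolimits_j a_j'\,\delta_{z_j'}.\tag{5}$$

We measure time in units of $t_w:=w/\|b\|$. Positions relative to $y_w$, and also $\varepsilon$, are measured in units of $wt_w$. In these *rescaled variables*, the velocity field in (2) becomes
$$g(t,x)-\nabla\psi_\varepsilon(x),\qquad g:=g_0+\theta\,\nabla\psi_\varepsilon*\beta_t.\tag{6}$$
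Here $\beta_t$ is the image of $\beta$ under the flow, and $g_0$ collects the contributions of $(1-\theta w)\mu$ and $\tilde\nu_w$. Let $B_T$ be the closed ball of radius $(T+2)^2$ around $0$.

To include numerical schemes, we call a measurable family of Lipschitz paths $X_t(y)$ a *flow with error $\eta$* if $\|X_0(y)-y\|\le\eta$ and $\|\dot X_t(y)-v_t^\varepsilon(X_t(y))\|\le\eta$ in the original variables. The field $v_t^\varepsilon$ is computed from the image of the initial measure under $X_t$.

**Lemma 4.2.** *For every $T>0$, uniformly over flows with error $w^3$ and data (3),*
$$\lim_{w\to0}\ \limsup_{\varepsilon\to0}\ \sup_{[0,T]\times B_T}\big(\|g_0(t,x)-te\|+\varepsilon\|\nabla g_0(t,x)\|\big)=0 .$$

For $t<1$, the force $te$ is balanced by $\nabla\psi_\varepsilon$ at the point $\varepsilon q(t)e$. For $t>1$, the atom cannot hold any particle. We write $H(t):=\nabla^2\psi(q(t)e)$.

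**Lemma 4.3.** *For $\sigma\in(0,\frac18]$ and $\xi>0$ there is $\eta\in(0,\xi/8]$ such that the following holds for every $T\ge2$ and all small $\varepsilon$. Assume that $\|g-te\|\le\eta$ and $\varepsilon\|\nabla g\|\le\eta$ on $[0,T]\times B_T$. Then the trajectories of (6) with $\|x(0)\|\le\sigma/4$ stay in $B_T$, and*

*i) at each time $t\in[\sigma,1-\sigma]$, they lie in a common ball on which $\|\varepsilon\nabla(g-\nabla\psi_\varepsilon)+H(t)\|\le\xi$,*

*ii) $\langle x(t),e\rangle\ge2\sigma^2$ for $t\in[1+4\sigma,T]$.*

## 5 Empirical Targets

### 5.1 Free Atoms

Our main result needs no special initial measure and no special profile.

**Theorem 5.1.** *Let $d\ge2$, let $F$ be a profile, and let $\mu$ have a bounded density. For every sufficiently large $M$ there is a nonempty open set of point clouds $(y_1,\dots,y_M)$ such that the target $\nu=\frac1M\sum_j\delta_{y_j}$ has the following property: every smoothing limit has a free atom at each time of a fixed interval of positive length. Hence no smoothing limit is a Wasserstein gradient flow of $G$.*

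*If $\operatorname{supp}\mu=\mathbb R^d$, then the empirical targets with this property are weakly dense in $\mathcal P(\mathbb R^d)$.*

Free atoms disappear if each target point is spread uniformly over a ball of radius $\delta$ with $\delta\to0$ and $\varepsilon/\delta\to0$. Indeed, by (1) the quantity in Proposition 3.2 ii) is then $\mathcal O(\varepsilon/\delta)$. For the targets of Theorem 5.1, the two orders of the limits $\varepsilon\to0$ and $\delta\to0$ therefore give disjoint sets of curves.

### 5.2 Dependence on the Filter

For a unimodal profile, we define
$$\kappa(F):=\frac1{F''(0)}\int_0^\infty F''(s)^2\,\mathrm ds\in(0,1).$$
This number does not change when the smoothing scale is changed.

While a mass $m\ll w$ is held, the logarithm of its diameter falls by about $\kappa(F)F''(0)\,wt_w/\varepsilon$. Self-repulsion raises it at the rate $mF''(0)/\varepsilon$. This suggests the lifetime $\kappa(F)\,T_*$ with $T_*=wt_w/m$, which the next theorem confirms.

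**Theorem 5.2.** *Let $d\ge2$ and $\alpha\in(0,1)$, and let $\mathcal F$ be a finite set of unimodal profiles. Then there are an initial density in $\mathcal C_c^\infty(\mathbb R^d)$, a finitely supported target, a ball $U$ and numbers $m,T_*>0$ with the following property. For each $F\in\mathcal F$, every smoothing limit satisfies $\gamma_t(U)=m$ for $t\le2T_*$, and*

*i) $\gamma_t|_U$ is a single free atom for $\alpha\le t/T_*\le\kappa(F)-\alpha$,*

*ii) $\gamma_t|_U$ is not concentrated in one point for $\kappa(F)+\alpha\le t/T_*\le2$.*

**Example 5.3.** Integrating the formulas of Example 2.1 gives
$$\kappa(F_2)=\frac35,\qquad\kappa(F_4)=\frac{1847}{2625}-\frac{2\log2}{25}\approx0.648,\qquad\kappa(F_{\rm mq})=\frac{3\pi}{16}\approx0.589 .$$
With $\alpha=1/200$, we obtain one smooth initial density and one finitely supported target for which these three kernels have pairwise disjoint sets of smoothing limits.

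The differential equation alone does not distinguish these limits.

**Corollary 5.4.** *For finitely supported $\nu$, every smoothing limit solves the continuity equation with $v_t=S*(\gamma_t-\nu)$ outside $\operatorname{supp}\nu$ and $v_t=0$ on $\operatorname{supp}\nu$. For every $n$, there are an initial density in $\mathcal C_c^\infty(\mathbb R^d)$ and such a target for which the kernels of [14] produce at least $n$ different solutions.*

### 5.3 Discretization

Free atoms rely on distances of size $\mathrm e^{-c/\varepsilon}$, which a computer does not resolve. There is a second mechanism without this restriction: a smoothed target atom withstands a larger force than Lemma 2.2 allows.

**Theorem 5.5.** *Let $d\ge2$, and let $F$ be a unimodal profile with $F''(q(\frac23))>\frac25F''(0)$. Then there are an initial density in $\mathcal C_c^\infty(\mathbb R^d)$, a finitely supported target and $\eta_0>0$ such that no limit, as $\varepsilon\to0$, of flows with error $\eta_0$ is a Wasserstein gradient flow of $G$.*

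The ratio $F''(q(\frac23))/F''(0)$ equals $\frac12$ for $F_2$ and $(5/9)^{3/2}>0.41$ for $F_{\rm mq}$. For $F_4$ it exceeds $\frac{19}{40}$, because $F_4'(1)=\frac{127}{180}>\frac23$. So the theorem applies to all three profiles.

The errors may in particular tend to zero at any rate. The linearly interpolated forward Euler scheme with step size $\tau$ is a flow with error $6\Lambda\tau/\varepsilon$. Particle approximations that are close in $W_\infty$ are also covered, as are uniformly small velocity errors from slicing or rounding.

## 6 Conclusions

Smoothing the distance kernel is consistent for atomless measures, however singular. For empirical targets it can define a different evolution, which still depends on the filter in the limit.

Our counterexamples involve a small fraction of the total mass, so they are compatible with the visual agreement reported in [14]. We have not estimated the accumulated effect of many target points. We also do not prove uniqueness in Theorem 3.3, or existence of gradient flows for targets with atoms.

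## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[2] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

[3] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[4] K. Craig, I. Topaloglu. Convergence of regularized nonlocal interaction energies. *SIAM J. Math. Anal.* 48, 2016.

[5] J. Dolbeault, C. Schmeiser. The two-dimensional Keller–Segel model after blow-up. *Discrete Contin. Dyn. Syst.* 25, 2009.

[6] R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498, 2024.

[7] M. Fornasier, H. Huang, L. Sun. The nonlocal attraction-repulsion transport equation with power kernels. arXiv:2607.04424, 2026.

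[8] N. Fournier, Y. Tardy. A simple proof of non-explosion for measure solutions of the Keller–Segel equation. *Kinet. Relat. Models* 16, 2023.

[9] J. Hertrich, M. Gräf, R. Beinert, G. Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. *J. Math. Anal. Appl.* 531, 2024.

[10] J. Hertrich, C. Wald, F. Altekrüger, P. Hagemann. Generative sliced MMD flows with Riesz kernels. *ICLR*, 2024.

[11] A. I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations* 23, 1987.

[12] F. Poupaud. Diagonal defect measures, adhesion dynamics and Euler equation. *Methods Appl. Anal.* 9, 2002.

[13] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

[14] N. Rux, M. Quellmalz, G. Steidl. Smoothed distance kernels for MMDs and applications in Wasserstein gradient flows. arXiv:2504.07820, 2025.

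[15] E. Sandier, S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.* 57, 2004.

## A Proofs

We use the following fact repeatedly. If $\varepsilon_n\to0$, $x_n\to x$ and $\gamma_n\to\gamma$ weakly, then
$$\limsup_{n}\|\nabla\psi_{\varepsilon_n}*\gamma_n(x_n)-S*\gamma(x)\|\le\gamma(\{x\}).\tag{7}$$
To see this, split both integrals with a continuous cutoff that equals $1$ near $x$ and is supported in $B(x,\rho)$. The outer parts converge, since $\nabla\psi_\varepsilon\to S$ uniformly away from $0$. The inner parts are asymptotically bounded by $\gamma(B(x,\rho))$ and $\gamma(B(x,\rho)\setminus\{x\})$. Now let $\rho\to0$.

### Proofs from Section 2

**Proof of Lemma 2.2.** Let $x=0$ and $f:=S*(\gamma-\nu)(0)$. Fix a unit vector $e$, $k\in(0,1)$ and $\rho>0$, and put $\varphi(y):=\int_0^{\|y\|}(1-s/\rho)_+\,\mathrm ds$. For $0<h<\rho$, move every $y\ne0$ to $y+h\nabla\varphi(y)$, and move the mass $km$ from $0$ to $he$. Call the plan $\pi_h$ and its second marginal $\gamma_h$.

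The plan lies in the subdifferential of the strongly convex function $\frac12\|\cdot\|^2+h\varphi$. By Kantorovich duality it is optimal, and every optimal plan lies in the same set. The inverse of this subdifferential is single-valued, so $\pi_h$ is the only optimal plan. Further, $W_2(\gamma,\gamma_h)\le h$.

Let $A:=B(0,\rho)\setminus\{0\}$. Since $G$ is $2$-Lipschitz for $W_1$, moving the points of $A$ changes $G$ by at most $2h\gamma(A)$. Dominated convergence then gives
$$G(\gamma_h)-G(\gamma)\le hkm\big(w-(1-k)m-\langle f,e\rangle\big)+2h\gamma(A)+o(h).$$
On the other hand,
$$\int\langle p(y),y'-y\rangle\,\mathrm d\pi_h\ge hkm\langle p(0),e\rangle-h\int_A\|p\|\,\mathrm d\gamma.$$
Let $h\to0$, then $\rho\to0$, and finally $k\to0$. We obtain $\langle f+p(0),e\rangle\le w-m$ for every unit vector $e$. ∎

### Proofs from Section 3

**Proof of Lemma 3.1.** The numbers $\langle x-x',x-z\rangle$ and $\langle x-x',z-x'\rangle$ are nonnegative, and their sum is $r^2$. By (1), for $\|y\|\le r$ the vector $\nabla\psi_\varepsilon(y)$ is $y$ times a factor of at least $c/(\varepsilon+r)$. ∎

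**Proof of Proposition 3.2.** Fix $T,a>0$ and $\rho\in(0,1)$. Let $\chi\in\mathcal C_c^1(\mathbb R^d;[0,1])$ have a support that avoids the finitely many atoms of $\nu$ with weight larger than $a$. Write $\varepsilon=\varepsilon_n$, $A_n:=\nabla\psi_\varepsilon*\nu_n$ and
$$\ell_n:=\varepsilon\operatorname{Lip}(A_n),\qquad\omega_n(\rho):=\sup\{\|A_n(x)-A_n(x')\|: x\in\operatorname{supp}\chi,\ \|x-x'\|\le\rho\}.$$
Then $\ell_n\to0$ by ii). By (7) and compactness, $\lim_{\rho\to0}\limsup_n\omega_n(\rho)\le2a$.

Let $X,X',X''$ be trajectories with independent initial points of law $\mu_n$. Let $r:=\|X-X'\|$, and let $D$ be the diameter of the triple. Since $\nabla\psi_\varepsilon$ is monotone, Lemma 3.1 yields, for $r>0$,
$$\dot r\ge\frac{c\,r}{\varepsilon+r}\,\mathbb P(D=r\mid X,X')-\|A_n(X)-A_n(X')\|.\tag{8}$$

Put $h(s):=\min\{s,\rho\}+\varepsilon\log\min\{s,\rho\}$. By i), the event $\{\varepsilon\log r(0)\ge-\rho\}$ has probability $1-o(1)$. On this event, (8) gives $\varepsilon\log r\ge-\rho-T\ell_n$ on $[0,T]$, so that $|h(r)|\le2\rho$ for large $n$. Since $h'(s)=(\varepsilon+s)/s$ for $s<\rho$ and $\|\dot X\|\le2$, we have on this event, for a.e. $t$,
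$$\frac{\mathrm d}{\mathrm dt}\big(\chi(X)h(r)\big)\ge c\,\chi(X)\,\mathbb P(D=r<\rho\mid X,X')-\omega_n(\rho)-\ell_n-4\rho\|\nabla\chi\|_\infty .$$

We integrate in time and take expectations. The triple is exchangeable and one of its three sides has length $D$. Hence
$$\frac c3\int_0^T\mathbb E\big[\chi(X)\chi(X')\chi(X'')\,\mathbf 1_{D<\rho}\big]\mathrm dt\le4\rho+T\big(\omega_n(\rho)+4\rho\|\nabla\chi\|_\infty\big)+o(1).$$
The function under the expectation is lower semi-continuous. Letting $n\to\infty$ with Fatou's lemma, and then $\rho\to0$, we find
$$\frac c3\int_0^T\sum_x\chi(x)^3\,\gamma_t(\{x\})^3\,\mathrm dt\le2aT .$$
Finally, let $\chi$ increase to $1$ outside the excluded atoms, and let $a\to0$. ∎

**Proof of Theorem 3.3.** Assumption i) of Proposition 3.2 holds for atomless $\mu$. It also holds for the mollified measures, where the probability in question is at most $(\mathrm e^{-a/\varepsilon}/\varepsilon)^d$. Since $\nu$ is atomless, (1) gives
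$$\varepsilon\|\nabla^2\psi_\varepsilon*\nu\|_\infty\le\Lambda\Big(\sup_x\nu(B(x,\sqrt\varepsilon))+\sqrt\varepsilon\Big)\to0 .$$
Hence $\gamma_t$ is atomless for a.e. $t$.

For these $t$, (7) shows that $v_t^{\varepsilon_n}\to v_t$ locally uniformly. All velocities are bounded by $2$. Thus we can pass to the limit in the continuity equation and in the energy identity of (2). The field $v_t$ is the bounded gradient of the bounded $\mathcal C^1$ function $\|\cdot\|*(\gamma_t-\nu)$. By cutoff and mollification, it is minimal.

It remains to show that $-v_t\in\partial G(\gamma_t)$. Let $\pi$ be an optimal plan from $\gamma_t$ to $\tilde\gamma$, and let $W:=W_2(\gamma_t,\tilde\gamma)$. We use
$$0\le\|z+h\|-\|z\|-\langle S(z),h\rangle\le\min\Big\{2\|h\|,\frac{\|h\|^2}{2\|z\|}\Big\}.$$
Apply the lower bound to the attraction term of $G$. Apply the upper bound to the repulsion term, with $z=x-x'$ and $h=(y-x)-(y'-x')$ under $\pi\otimes\pi$. Since $\|h\|_{L^2}\le2W$, we obtain for every $\rho>0$
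$$G(\tilde\gamma)-G(\gamma_t)+\int\langle v_t(x),y-x\rangle\,\mathrm d\pi\ge-2W\,(\gamma_t\otimes\gamma_t)\{\|x-x'\|<\rho\}^{1/2}-\frac{W^2}{\rho}.$$
For $\rho=\sqrt W$ the right side is $o(W)$, because $\gamma_t$ is atomless. ∎

### Proofs from Section 4

**Proof of Lemma 4.1.** We first show that $b\ne0$ can be achieved by a weakly small change of $\nu_0$ that preserves the other conditions. Let $y_0=0$. Up to a term independent of $\nu_0$, we have
$$b=\int J\,\mathrm d\nu_0,\qquad J(z):=\int\nabla S(y)\,S(y-z)\,\mathrm d\mu(y).$$
Let $\omega$ be a unit vector. As $s\to0$ we have $J(s\omega)\to0$, because $\nabla S(y)S(y)=0$. As $s\to\infty$ we have $J(s\omega)\to-(\int\nabla S\,\mathrm d\mu)\,\omega$, which is nonzero because the matrix is positive definite. So $J$ is not constant on any ray. If $b=0$, we move a small part of one atom along its ray. This changes $b$ but not $v_0(0)$.

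Since $\|S*\mu(0)\|<1$, we can write $S*\mu(0)=-\sum_j a_j\omega_j$ with positive weights of sum one and unit vectors that are not all parallel. The measure $\sum_j a_j\delta_{\omega_j}$ then gives the first claim.

For the second claim, let $\nu_1$ be finitely supported and not supported on a line. For small $a>0$, put
$$\nu_0:=(1-a)\nu_1+\tfrac a2(\delta_z+\delta_{-z}),\qquad\phi:=\|\cdot\|*(\nu_0-\mu).$$
The upper limit of $\phi$ at infinity is the distance between the means of $\nu_0$ and $\mu$, which does not depend on $z$. In contrast, $\phi(0)\to\infty$ as $\|z\|\to\infty$. So for large $\|z\|$, the function $\phi$ attains its maximum at some point $y_0$.

Near an atom of $\nu_0$, the function $\phi$ is a positive multiple of the distance to this atom plus a $\mathcal C^1$ function. It therefore has no local maximum at an atom. Hence $y_0\notin\operatorname{supp}\nu_0$ and $v_0(y_0)=-\nabla\phi(y_0)=0$. ∎

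**Proof of Lemma 4.2.** We work in the original variables, with $t=\mathcal O(w)$ and $x=\mathcal O(w^2)$. Let
$$f(t,x):=(1-\theta w)\int\nabla\psi_\varepsilon(x-X_t(y))\,\mathrm d\mu(y)-\nabla\psi_\varepsilon*\tilde\nu_w(x).$$
We must show that $f-tb$ and $\varepsilon\nabla f$ are $o(w)$ whenever $\varepsilon$ is small enough in terms of $w$.

All speeds are at most $3$, so $\|x\|+\|X_t(y)-y\|\le Rw$ for a constant $R$. The set $\{\|y\|\le2Rw\}$ has $\mu$-measure $\mathcal O(w^d)=o(w)$ and can be neglected. All other particles, and the support of $\tilde\nu_w$, have distance at least $Rw$ from $x$. Their contribution to $\varepsilon\nabla f$ is at most $2\Lambda\varepsilon/(Rw)$. For them we may also replace $\nabla\psi_\varepsilon$ by $S$, with an error of at most $1-F'(Rw/\varepsilon)$.

Next, $S*\tilde\nu_w(x)=S*\tilde\nu_w(0)+\mathcal O(w^2)$. For $\|y\|>2Rw$, Taylor's formula gives
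$$S(x-X_t(y))=S(-y)+\nabla S(y)\big(x-X_t(y)+y\big)+\mathcal O\big(w^2\|y\|^{-2}\big).$$
The remainder integrates to $\mathcal O(w^2|\log w|)$, and the term with $x$ integrates to $\mathcal O(w^2)$. The constant terms cancel up to $o(w)$ by (4).

As $w\to0$, the flow at times $\mathcal O(w)$ converges weakly to $\mu$, and $\nu_w\to\nu_0$. For every $y\notin\operatorname{supp}\nu_0$, (7) therefore gives
$$\sup_t\|X_t(y)-y-t\,v_0(y)\|=o(w).$$
The left side is also $\mathcal O(w)$ uniformly in $y$. By dominated convergence for the finite measure $\|y\|^{-1}\mathrm d\mu(y)$, the remaining term equals $tb+o(w)$. ∎

**Proof of Lemma 4.3.** Put $z^*(t):=q(t)e$, so that $\nabla\psi(z^*(t))=te$. Choose $\zeta>0$ such that $\|\nabla^2\psi(z)-H(t)\|\le\xi/2$ for $\|z-z^*(t)\|\le\zeta$ and $t\le1-\sigma$. By strict convexity and compactness, there is $c_0>0$ with
$$\langle\nabla\psi(z)-te,\,S(z-z^*(t))\rangle\ge c_0\qquad\text{for }\|z-z^*(t)\|\ge\zeta,\quad t\le1-\sigma .$$
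Set $\eta:=\min\{\sigma,\xi/8,c_0/4\}$. The speed in $B_T$ is at most $T+2$, so the trajectories stay there.

For $t\le\sigma$ we have $\|g\|\le\frac14$. Thus $\frac{\mathrm d}{\mathrm dt}\|x\|\le-\frac12$ while $\|x\|\ge\varepsilon q(\frac34)$. It follows that $z:=x/\varepsilon$ satisfies $\|z(\sigma/2)\|\le q(\frac34)$.

Whenever $t\le1-\sigma$ and $\|z-z^*\|\ge\zeta$, we have
$$\varepsilon\frac{\mathrm d}{\mathrm dt}\|z-z^*\|\le-c_0+\eta+\mathcal O(\varepsilon)\le-\frac{c_0}2 .$$
Hence $\|z-z^*\|\le\zeta$ on $[\sigma,1-\sigma]$ for small $\varepsilon$, which proves i).

Finally, $\frac{\mathrm d}{\mathrm dt}\langle x,e\rangle\ge t-1-\sigma$ and $x(1-\sigma)=\mathcal O(\varepsilon)$. For $t\ge1+4\sigma$, integration gives $\langle x(t),e\rangle\ge\frac52\sigma^2-\mathcal O(\varepsilon)$, and ii) follows. ∎

### Proofs from Section 5

**Proof of Theorem 5.1.** Take an admissible pair with $y_0\in\operatorname{supp}\mu$, and translate $y_0$ to $0$. Let $\theta=0$ and $w=1/M$, and choose the weights in (5) as multiples of $1/M$. Together with the origin, this gives $M$ points, counted with multiplicity.

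Consider the open set of clouds obtained by moving each point by less than $M^{-3}$. Every sequence of such clouds with $M\to\infty$ satisfies the conditions on (3), including (4). Therefore Lemma 4.2 holds uniformly on these sets.

Let $\sigma=\frac18$ and $T=3$. Choose $\xi>0$ with $H(t)\succeq2\xi I$ on $[\frac18,\frac78]$. For large $M$ and all small $\varepsilon$, Lemma 4.3 applies. Let $\Delta$ be the difference of two distinct rescaled trajectories starting in $B(0,\sigma/4)$.

By Lemma 4.3 i), we have $\varepsilon\frac{\mathrm d}{\mathrm dt}\log\|\Delta\|\le-\xi$ on $[\frac18,\frac78]$. At all other times, this rate is at most $\eta\le\xi/8$, because $\psi_\varepsilon$ is convex. Hence
$$\|\Delta(t)\|\le\mathrm e^{-3\xi/(8\varepsilon)},\qquad t\in[2,3].$$

In the original variables, the starting points of these trajectories fill a neighborhood of $0\in\operatorname{supp}\mu$. They thus carry a positive mass independent of $\varepsilon$. So every smoothing limit has an atom at each time in $[2t_w,3t_w]$.

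By Lemma 4.3 ii), this atom is different from $y_w$. It lies within distance $\mathcal O(w^2)$ of the origin, where there is no other target point. Hence it is free, and $\partial G(\gamma_t)=\emptyset$ by Lemma 2.2.

If $\operatorname{supp}\mu=\mathbb R^d$, every admissible pair can be used. The targets converge weakly to $\nu_0$ as $M\to\infty$, so density follows from Lemma 4.1. ∎

**Proof of Theorem 5.2.** Take a density $\mu\in\mathcal C_c^\infty(\mathbb R^d)$ with $0\notin\operatorname{supp}\mu$ and an admissible pair $(0,\nu_0)$. We use the data (3) and (5) with $y_w=0$, and set $m:=\theta w$ and $T_*:=t_w/\theta$. Let $U$ be a ball around $0$ whose closure avoids $\operatorname{supp}\mu$. For small $w$, the mass in $U$ up to time $2T_*$ is exactly that of $m\beta_t$. From here on we use the rescaled variables.

1\. *Parameters.* Let
$$L:=F''(0),\qquad\lambda(t):=F''(q(t)),\qquad\Gamma(t):=t/q(t)-\lambda(t).$$
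By unimodality, $\|\nabla^2\psi\|\le L$ and $0<\Gamma\le L$ on $(0,1)$. Substituting $t=F'(s)$ in the integral, we have
$$H=\lambda I+\Gamma\,(I-ee^{\mathsf T}),\qquad\int_0^1\lambda\,\mathrm dt=\kappa L .$$

Put $a:=\alpha/32$. Choose $\sigma<a$, and then $\xi\le aL$, such that
$$4dL\sigma+2d\xi<\frac12\int_\sigma^a\Gamma\,\mathrm dt,\tag{9}$$
$$\Gamma(t)\,p(1-p)\ge2\xi\quad\text{for }t\in[\sigma,1-\sigma],\quad p\in[\tfrac1{2d},1-a].\tag{10}$$
Take $\eta$ from Lemma 4.3, then $0<\theta\le\alpha/8$ with $\theta(1+L)\le\eta/2$, and $T:=2/\theta$. By Lemma 4.2, we can fix $w$ so small that Lemma 4.3 applies to all trajectories starting in $\operatorname{supp}\beta$, for all small $\varepsilon$. These choices can be made for all $F\in\mathcal F$ at once.

By (1), the field $g_0$ is Lipschitz on $B_T$ uniformly in $\varepsilon$. The same holds for $\nabla\psi_\varepsilon$ on $\{\langle x,e\rangle\ge2\sigma^2\}$.

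Let $X,X',X''$ be trajectories with independent initial points of law $\beta$, and put $\Delta:=X-X'$ and $r:=\|\Delta\|$. At all times,
$$-2L\le\varepsilon\frac{\mathrm d}{\mathrm dt}\log r\le\theta L+\mathcal O(\varepsilon).$$
For $t\ge1+4\sigma$, Lemma 4.3 ii) gives, with $C$ independent of $\varepsilon$,
$$\dot r\ge\theta Q-Cr,\qquad Q:=\big\langle S(\Delta),\,\nabla\psi_\varepsilon*\beta_t(X)-\nabla\psi_\varepsilon*\beta_t(X')\big\rangle\ge0.\tag{11}$$
Let $p:=\langle S(\Delta),e\rangle^2$. On $[\sigma,1-\sigma]$, Lemma 4.3 i) gives $\varepsilon\dot\Delta=-(H+E)\Delta$ with a matrix $E$ of norm at most $\xi$. Hence
$$\Big|\varepsilon\frac{\mathrm d}{\mathrm dt}\log r+\lambda+(1-p)\Gamma\Big|\le\xi,\qquad\varepsilon\dot p\ge2\Gamma p(1-p)-2\xi.\tag{12}$$

2\. *The atom survives.* For $2\le t\le(\kappa-\alpha)/\theta$, the upper bounds above yield
$$\varepsilon\log r(t)\le\theta Lt-\int_\sigma^{1-\sigma}(\lambda-\xi)\,\mathrm ds+\mathcal O(\varepsilon)\le-(\alpha-3a)L+\mathcal O(\varepsilon).$$
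So $\beta_t$ converges to a single atom, which is free by Lemma 4.3 ii). Since $\alpha/\theta\ge2$, this proves i).

3\. *Typical pairs contract at the slowest rate.* By Liouville's formula, the density of $\beta_t$ at time $t=a$ is at most
$$\|\beta\|_\infty\exp\Big(\frac1\varepsilon\Big[2dL\sigma+\int_\sigma^a\big(d\lambda+(d-1)\Gamma+d\xi\big)\mathrm dt\Big]\Big).$$
If $p<\frac1{2d}$ throughout $[\sigma,a]$, then (12) gives
$$\varepsilon\log r(a)\le2L\sigma-\int_\sigma^a\Big(\lambda+\big(1-\tfrac1{2d}\big)\Gamma-\xi\Big)\mathrm dt .$$
Multiply the density bound by the volume of a ball of the corresponding radius. By (9), the probability of this event tends to zero.

Otherwise, $p$ reaches $\frac1{2d}$ in $[\sigma,a]$. By (10) and (12), it then reaches $1-a$ within time $\mathcal O(\varepsilon)$ and does not fall below this value before time $1-\sigma$.

We now use (12) on $[2a,1-\sigma]$ and (11) on $[1+4\sigma,2]$. On the rest of $[0,2]$, which has length $2a+5\sigma$, we use the bound $-2L$. With probability $1-o(1)$, we obtain
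$$\varepsilon\log r(2)\ge-(\kappa+16a)L-o(1)=-\Big(\kappa+\frac\alpha2\Big)L-o(1).\tag{13}$$

4\. *The atom breaks up.* Suppose that $\beta_{t_1}$ converges to a Dirac measure along a sequence $\varepsilon\to0$, where $(\kappa+\alpha)/\theta\le t_1\le T$. Then $\mathbb E\,r(t_1)\to0$, and (11) implies $\int_2^{t_1}\mathbb E\,Q\,\mathrm dt\to0$.

Let $D$ be the diameter of the triple. Lemma 3.1 and exchangeability give
$$\mathbb E\,Q\ge\frac c3\,\mathbb E\,\frac D{\varepsilon+D}.$$
Hence $D/\varepsilon\to0$ in measure with respect to $\mathrm dt\otimes\mathbb P$ on $[2,t_1]$. Since $\nabla^2\psi$ is bounded and continuous with $\nabla^2\psi(0)=LI$, it follows that
$$\frac{\varepsilon Q}r=\mathbb E\Big[\int_0^1\Big\langle S(\Delta),\nabla^2\psi\Big(\frac{X'+s\Delta-X''}\varepsilon\Big)S(\Delta)\Big\rangle\mathrm ds\ \Big|\ X,X'\Big]\longrightarrow L$$
in $L^1(\mathrm dt\otimes\mathbb P)$. By (11) and (13), with probability $1-o(1)$,
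$$\varepsilon\log r(t_1)\ge\Big(\theta(t_1-2)-\kappa-\frac\alpha2\Big)L-o(1)\ge\frac{\alpha L}4-o(1).$$
This is impossible, because the trajectories stay in $B_T$. Thus ii) holds. ∎

**Proof of Corollary 5.4.** First let $\varphi$ be a test function whose spatial gradient vanishes near $\operatorname{supp}\nu$. Symmetrizing as in [12], we write $\int\langle\nabla\varphi,v_t^\varepsilon\rangle\,\mathrm d\gamma_t^\varepsilon$ as
$$\frac12\iint\langle\nabla\varphi(x)-\nabla\varphi(y),\nabla\psi_\varepsilon(x-y)\rangle\,\mathrm d\gamma^\varepsilon_t\,\mathrm d\gamma^\varepsilon_t-\iint\langle\nabla\varphi(x),\nabla\psi_\varepsilon(x-y)\rangle\,\mathrm d\gamma_t^\varepsilon(x)\,\mathrm d\nu(y).$$
Both integrands converge uniformly to bounded continuous functions, so the equation passes to the limit.

For general $\varphi$, take a smooth cutoff $\chi$ that equals $1$ near $0$, and apply the first step to
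$$\varphi(t,x)-\sum_{y\in\operatorname{supp}\nu}\chi\Big(\frac{x-y}\rho\Big)\big(\varphi(t,x)-\varphi(t,y)\big).$$
As $\rho\to0$, the time derivatives converge uniformly. The gradients stay bounded, vanish on $\operatorname{supp}\nu$, and converge to $\nabla\varphi$ elsewhere. Dominated convergence proves the first claim.

Convex combinations of $F_2$ and $F_4$ are unimodal profiles from the class of [14]. By continuity, $\kappa$ takes every value between $\kappa(F_2)$ and $\kappa(F_4)$ on them. Apply Theorem 5.2 to $n$ of these profiles with distinct values of $\kappa$ and small $\alpha$. ∎

**Proof of Theorem 5.5.** We use the data from the proof of Theorem 5.2, now with $\theta=\frac25$, and set $\eta_0:=w^3$. Let $\eta>0$ be small. By Lemma 4.2, we can fix $w$ such that, for all small $\varepsilon$, the rescaled paths $x=\varepsilon z$ belonging to $\beta$ satisfy $\|x(0)\|\le\eta$ and
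$$\|\varepsilon\dot z-te+\nabla\psi(z)-\theta\,\nabla\psi_\varepsilon*\beta_t(x)\|\le\eta,\qquad t\le1.$$
The suprema below are taken over these paths. They are Lipschitz in time, and their derivatives are bounded a.e. by the bounds that hold for nearly maximal paths.

1\. *Capture.* Let $R:=\sup\|z\|$. Since $F'$ is concave on $[0,\infty)$, we have
$$\varepsilon\dot R\le t+\eta-F'(R)+\tfrac25F'(2R)\le t+\eta-\tfrac15F'(R).$$
For $t\le13\eta$, the right side is at most $-\frac1{12}$ while $R\ge q(\frac56)$. It is at most $-\eta$ while $R\ge q(75\eta)$. Since $\varepsilon R(0)\le\eta$, we get $R(12\eta)\le q(\frac56)$. For small $\varepsilon$, it follows that $R(13\eta)\le q(75\eta)=\mathcal O(\eta)$.

2\. *Holding.* Let $L:=F''(0)$, and choose $\lambda'$ with $\theta L<\lambda'<F''(q(\frac23))$. By unimodality, there is $\zeta>0$ such that $\nabla^2\psi\succeq\lambda'I$ on $B(q(t)e,\zeta)$ for all $t\le\frac23$. Put
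$$P:=\sup\|z-q(t)e\|,\qquad D:=\sup\|z-z'\|.$$
As long as $P<\zeta$, we have
$$\varepsilon\dot D\le-(\lambda'-\theta L)D+2\eta,\qquad\varepsilon\dot P\le-\lambda'P+\theta LD+\eta+\mathcal O(\varepsilon).$$
Both quantities are $\mathcal O(\eta)$ at time $13\eta$. They therefore remain $\mathcal O(\eta)$, with constants depending only on $F$. For small $\eta$, we conclude that $P<\zeta$ up to time $\frac23$.

3\. *Overload.* Return to the original variables, and assume $\eta<1/50$. By the previous step, every limit $\gamma_t$ has an isolated atom of mass $m=\frac25w$ at the origin for $t/t_w\in[0.62,\frac23]$. By Lemma 4.2, at these times
$$\|S*(\gamma_t-\nu)(0)\|\ge(0.62-\eta)\,w>\tfrac35w=w-m .$$
Testing the continuity equation with functions supported near the origin shows that its velocity satisfies $v_t(0)=0$ for a.e. such $t$. By Lemma 2.2, $-v_t\notin\partial G(\gamma_t)$ at these times. ∎
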